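# THE FRONTIER OF PROBLEM-PARAMETER-AGNOSTIC MAML IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-Agnostic Meta-Learning (MAML) can be trained without knowing its problem constants. We determine what this costs in statistical accuracy. We study one-step nonconvex MAML with gradients bounded by $G$, $l$-smooth losses with Lipschitz Hessians, and inner stepsize $\alpha\le 1/l$. Gradient and Hessian noise have bounded variance, the former at most $G^2$. Assign a target gradient norm to each of finitely many choices of the smoothness and noise constants. We give explicit inequalities, each involving at most two choices, that decide whether one algorithm can meet all the targets with $T$ samples. They are necessary up to an absolute constant in every dimension $d$. Given a crude range for the constants, they are sufficient up to $d^{3/2}$ and logarithmic factors. In fixed dimension it follows that the best competitive ratio against tuned algorithms is, up to logarithms,
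$$\max\{1,\ \min\{(\alpha l)^{-1/2},\ (\alpha l)^{1/2}T^{1/4}\}\}.$$
This ratio peaks at $T^{1/8}$ when $\alpha l=T^{-1/4}$, the scaling used by tuning-free MAML. We also show that validating tuned candidates can fail to give any rate. Our upper bounds count samples and are not computationally efficient.

## 1 INTRODUCTION

### 1.1 BACKGROUND

MAML (Finn et al., 2017) looks for an initialization that performs well after one gradient step on a new task. Its standard analyses choose stepsizes from smoothness and noise constants that are rarely available (Fallah et al., 2020; Ji et al., 2022). The paper *Problem-Parameter-Agnostic MAML*, cited below as PPA, replaces these choices by normalized momentum with a preset schedule. It takes $\alpha\asymp T^{-1/4}$ and states a gradient-norm bound of order $T^{-1/4}$.

PPA does not compare this bound with what a tuned algorithm could achieve. For single-level nonconvex problems the comparison is favorable: grid search followed by validation matches tuned SGD with high probability, up to logarithms (Attia & Koren, 2024; Khaled & Jin, 2024). MAML behaves differently because its meta-gradient contains a Hessian. The best way to estimate that Hessian depends on constants that the data need not reveal.

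### 1.2 MAIN CONTRIBUTIONS

All results hold under the assumptions of Section 2. Lower bounds hold in every dimension, and upper bounds match them up to $d^{3/2}$ and logarithmic factors.

1. **All attainable guarantees.** Theorems 1 and 2 characterize the collections of rates that a single algorithm can attain. Applied to one class, they give the tuned minimax rate. Applied to two, they reveal a product law: beyond a threshold, improving the rate on a noisy class worsens it by the same factor on a noiseless class.

2. **The price of agnosticism.** Theorem 3 determines the optimal competitive ratio at each value of $\alpha l$. The algorithm attaining it knows only a crude range for the constants.

3. **Failure of validation.** Choosing between two candidates, one of them exactly stationary, can incur error $\Omega(\alpha lG)$ for every $T$ (Proposition 1). On the same problems our algorithm has error $\tilde O(G/\sqrt T)$ in fixed dimension.

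## 2 PROBLEM SETUP

### 2.1 MODEL-AGNOSTIC META LEARNING

Tasks $i$ come from an unknown distribution. Task $i$ has sample losses $f_i(\cdot;z)$ and population loss $f_i$ on $\mathbb R^d$. For a given $\alpha>0$,
$$F(\theta)=\mathbb E_i f_i(\theta-\alpha\nabla f_i(\theta)),\qquad
\nabla F(\theta)=\mathbb E_i\big[(I-\alpha\nabla^2f_i(\theta))\nabla f_i(\theta-\alpha\nabla f_i(\theta))\big].$$
Write $f=\mathbb E_if_i$, and call $r=F-f$ the *adaptation term*.

A randomized algorithm draws at most $T$ independent samples. Each comes from a fresh task or from a previously drawn task of its choice, and tasks are observed only through their samples. Our lower bounds let each sample reveal the whole function $f_i(\cdot;z)$. Our upper bounds use only its gradients, at many points.

### 2.2 BASIC ASSUMPTIONS

**Assumption 1** (Initial Gap). $F(0)-\inf F\le\Delta$.

**Assumption 2** (Smoothness). Every task satisfies $\|\nabla f_i\|\le G$ and $\|\nabla^2f_i\|\le l$, and $\nabla^2f_i$ is $\rho$-Lipschitz.

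**Assumption 3** (Data Noise). Sample losses are $C^2$ and have unbiased gradients. For all $i$ and $x$,
$$\mathbb E_z\|\nabla f_i(x;z)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \mathbb E_z\|\nabla^2f_i(x;z)-\nabla^2f_i(x)\|^2\le\tau^2 .$$

These are the assumptions used in PPA, with the gap measured at the initial point. Its task-variance assumption follows from Assumption 2.

Fix $d,\alpha,\Delta,G$, and let $\mathcal C(p)$ be the class of problems with constants $p=(l,\rho,\sigma,\tau)$. **Throughout, we require**
$$G^2/\Delta\le l\le1/\alpha,\qquad \sigma\le G,\qquad l^2\le2\rho G. \tag{1}$$
The last condition loses nothing, since central differences give $\|\nabla^2f_i\|\le G/h+\rho h/2$ for every $h>0$.

An algorithm *attains $\epsilon$ on $p$* if, on every problem in $\mathcal C(p)$, its output satisfies $\|\nabla F(\hat\theta)\|\le\epsilon$ with probability at least $2/3$.

**Assumption 4** (Crude Range; upper bounds only). The algorithm knows $W\ge2$ such that $\alpha,G\in[1/W,W]$ and $\Delta,l,\rho\le W$ for all classes considered.

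We use three abbreviations:
$$\nu=\frac G{\sqrt T},\qquad N_p(t)=\nu+\frac{\alpha G}{\sqrt T}\min\Big\{\tau,\frac\sigma t\Big\},\qquad
h_p(E)=\begin{cases}\alpha G,&E\ge\alpha Gl,\\ \min\{\alpha G,\ E/(\alpha G\rho)\},&\text{otherwise.}\end{cases}$$
Here $N_p(t)$ is the noise in a slope measured over distance $t$, and $h_p(E)$ is a distance over which $\nabla r$ changes by $O(E)$. Note that $N_p$ is nonincreasing, $tN_p(t)$ and $h_p$ are nondecreasing, and $N_p(\alpha G)\le2\nu$.

## 3 PROPOSED ALGORITHMS

### 3.1 MAIN CHALLENGES

- **Fine structure is ambiguous.** Suppose that all observed losses share a narrow bump in curvature. The bump may be real, or a rare unseen sample may cancel it. The first explanation needs large $\rho$, and the second needs large $\tau$. They lead to different meta-gradients.

- **Candidates cannot be validated.** Fresh data have the same ambiguity. An algorithm must instead construct a point that is acceptable under every explanation of the data.

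### 3.2 ALGORITHM DEVELOPMENT

We first build a surrogate $\hat F$ whose increments are accurate at all relevant distances. As described here, the construction uses up to $\kappa T$ samples, where $\kappa=C_0d\log^2(dWT)$ and $C_0$ is a large absolute constant. Appendix B.1 reduces the budget to $T$.

Let $t_0=1/(W^2\sqrt T)$ and $Q=[-7W^2/t_0,\,7W^2/t_0]^d$. Let $\Gamma_0\subset\dots\subset\Gamma_J$ be the dyadic grids on $Q$, starting from its corners, with spacings $\delta_j$. Here $J$ is the first index with $\sqrt d\,\delta_J\le t_0$.

**Increments.** Draw a task, a uniform $U\in[0,1]$, and two independent batches of $k$ samples. Let $g_1,g_2$ be the mean gradient fields of the batches. With $\hat\phi_x=x-\alpha g_1(x)$, put
$$Y_k(x,y)=\big\langle g_2\big((1-U)\hat\phi_x+U\hat\phi_y\big),\ \hat\phi_y-\hat\phi_x\big\rangle .$$
Let $n\in[T,2T)$ be a power of two. Form the sum of

- the mean of $n$ independent copies of $Y_1$, and
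- for each $1\le j\le\log_2n$, the mean of $n2^{-j}$ independent copies of $Y_{2^j}-Y_{2^{j-1}}$, where the two terms share their task and $U$.

Let $D(x,y)$ be the median of $\Theta(dJ)$ independent such sums. The same samples serve all $x,y\in\Gamma_J$.

**Surrogate.** Put $\hat F_0(x)=D(0,x)$ on $\Gamma_0$. For $x\in\Gamma_j$, put
$$\hat F_j(x)=\sum_{y\in\Gamma_{j-1}}\pi_y(x)\big(\hat F_{j-1}(y)+D(y,x)\big),$$
where $\pi_y(x)$ are the multilinear interpolation weights. Let $\hat F$ be the multilinear interpolant of $\hat F_J$.

**Mean gradient.** On $\Gamma_J$, average $T$ sample gradients from fresh tasks, and take the coordinatewise median of $\Theta(dJ)$ such averages. Extend the result to a field $\hat g$ on $Q$ by using the nearest grid point.

We say that a problem *fits with constants $p$* if it belongs to $\mathcal C(p)$ and
$$|(\hat F-F)(x)-(\hat F-F)(y)|\le\kappa\,tN_p(t)\quad\text{for all }x,y\in Q,\ t\ge\max\{t_0,\|x-y\|\}, \tag{2}$$
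$$\|\hat g-\nabla f\|\le5\nu\quad\text{on }Q. \tag{3}$$

---
**Algorithm 1: Surrogate minimization.** *Input:* $\alpha,T,W$.

1. Construct $\hat F$ and set $\lambda=Wt_0^2$.
2. Output a minimizer of $\hat F(x)+\frac{\kappa\lambda}2\|x\|^2$ over $Q$.

---
**Algorithm 2: Anchored surrogate minimization.** *Input:* $\alpha,T,W,\Delta,G$, a finite set $\mathcal S$ of classes, and targets $(\epsilon_p)_{p\in\mathcal S}$.

1. Construct $\hat F,\hat g$. Keep each $p\in\mathcal S$ for which some problem fits with constants $p$. If none remains, output $0$.
2. Let $\ell$ be the smallest remaining $l_p$, and put $\gamma_p=\min\{h_p(\epsilon_p),\epsilon_p/\ell\}$.
3. Let $Z$ be a remaining class with the smallest target. Choose a problem that fits with constants $Z$, and call its objective $F_Z$.
4. Let $\theta_0$ minimize $F_Z(x)+\nu\|x\|$ over $\mathbb R^d$.
5. Output a minimizer of $\hat F(x)+3\kappa N_Z(\gamma_Z)\|x-\theta_0\|$ over $Q$.

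---

Algorithm 2 first satisfies the most demanding explanation of the data. It then moves within that explanation's tolerance to satisfy the others.

## 4 THEORETICAL RESULTS AND COMPARISONS WITH PRIOR WORKS

### 4.1 WHAT THE SAMPLES REVEAL

Two lemmas describe the information available to an agnostic algorithm. All proofs are in Appendix B.

**Lemma 1 (Regularity of the Adaptation Term).** *In $\mathcal C(p)$, we have $\|\nabla r\|\le2\alpha lG$, and $\nabla r$ is $9\alpha\rho G$-Lipschitz. Hence $\nabla r$ changes by at most $9E$ over distance $h_p(E)$.*

**Lemma 2 (Accuracy at Every Scale).** *Under Assumption 4, the construction uses at most $\kappa T$ samples. If the true problem lies in $\mathcal C(p)$, it fits with constants $p$ with probability at least $2/3$.*

### 4.2 THEORETICAL RESULTS

For a class $p$, define
$$R(p)=\frac G{\sqrt T}+\alpha G\min\Big\{l,\ \frac\tau{\sqrt T},\ \frac{\sqrt{\rho\sigma}}{T^{1/4}}\Big\}.$$
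For classes $A,B$ and a target $\epsilon_B$, define
$$X(A,B)=\alpha G\min\Big\{l_A,\ \frac{\tau_B}{\sqrt T},\ \frac{\sqrt{\rho_A\sigma_B}}{T^{1/4}},\ \frac{\min\{l_A,l_B\}\,\sigma_B}{\epsilon_B\sqrt T}\Big\}.$$
Below, $c=10^{-7}$ and $K=Cd^{3/2}\log^3(dWT)$ for an absolute constant $C$.

**Theorem 1 (Necessary Conditions).** *Fix any dimension and any algorithm using $T$ samples. Let all classes satisfy (1).*

1. *If the algorithm attains $\epsilon_p$ on $p$, then $\epsilon_p\ge cR(p)$.*
2. *If it attains $\epsilon_A$ on $A$ and $\epsilon_B$ on $B$, then $\max\{\epsilon_A,\epsilon_B\}\ge cX(A,B)$.*

**Theorem 2 (The Conditions Are Sufficient).** *Let $\mathcal S$ be a finite set of classes satisfying (1) and Assumption 4, with common known $\Delta$ and $G$. Suppose that*
$$\epsilon_p\ge R(p)\quad\text{and}\quad\max\{\epsilon_A,\epsilon_B\}\ge X(A,B)\qquad\text{for all }p,A,B\in\mathcal S. \tag{4}$$
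*Then Algorithm 2, run with a budget of $T$ samples, attains $K\epsilon_p$ on every $p\in\mathcal S$.*

The factor $K$ does not depend on $|\mathcal S|$. Taking $\mathcal S=\{p\}$ shows that $R(p)$ is the tuned minimax rate up to this factor. To compare agnostic algorithms with it, put
$$V(p)=\min\Big\{\alpha Gl,\ \frac{\alpha G\tau}{\sqrt T},\ \frac{\sqrt{\alpha Gl\sigma}}{T^{1/4}}\Big\},\qquad
\Pi(x)=\max\{1,\min\{x^{-1/2},x^{1/2}T^{1/4}\}\}.$$

**Theorem 3 (The Price of Agnosticism).**

1. *On every class satisfying (1) and Assumption 4, Algorithm 1 with a budget of $T$ samples attains*
$$K\big(R(p)+V(p)\big)\le3K\,\Pi(\alpha l)\,R(p).$$
2. *For each $l\in[G^2/\Delta,1/\alpha]$, there are two classes with this $l$ and with $\rho\le l/(\alpha G)$ such that the following holds. If an algorithm using $T$ samples attains $\epsilon_p$ on each of them, then $\max_p\epsilon_p/R(p)\ge\frac c2\Pi(\alpha l)$.*

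**Proposition 1 (Validation Can Fail).** *For every $T$ and $l\in[G^2/\Delta,1/\alpha]$, there are two problems and two points with the following properties.*

- *Each problem lies in a class with this $l$, with $R(p)+V(p)\le3\nu$, and with $\rho=O(l/(\alpha G)+l^2T/G)$.*
- *For each problem, one of the two points is exactly stationary.*
- *No rule that selects one of the points using $T$ samples achieves $\|\nabla F\|\le c\alpha lG$ with probability $2/3$ on both problems.*

### 4.3 COMPARISONS WITH PRIOR WORK

**Remark 1 (How far the PPA rate can be improved).** The first-order bound stated in PPA (its Theorem 2) involves neither $\rho$ nor $\tau$. For any sample size and any $\sigma>0$, taking $\rho$ and $\tau$ large gives $R(p)\ge\alpha lG$. At the inner stepsize of PPA, no algorithm can therefore improve the order $T^{-1/4}$ uniformly in these two constants. Theorems 1 and 2 describe the improvements available once the bound may depend on them.

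**Remark 2 (When tuning is free).** In fixed dimension, the price is at most polylogarithmic if $\alpha l\asymp1$ or $\alpha l\le T^{-1/2}$. The same holds if $\alpha\tau=O(1)$, since $V(p)\le\alpha\tau\nu$. A polynomial price thus requires large Hessian noise, which our examples produce through rare samples.

## 5 AN EXAMPLE AT THE TUNING-FREE STEPSIZE

Fix $d$, and take $\Delta=G=1$, $\alpha=T^{-1/4}$ and $W=\sqrt T\ge 2$. Consider a noiseless class $A$ and a smoother but noisy class $B$:
$$A=(1,\sqrt T,0,0),\qquad B=(1,1,1,\sqrt T).$$
Both tuned rates have order $T^{-1/2}$. We have $X(B,A)=0$, and $X(A,B)=T^{-3/4}/\epsilon_B$ whenever $\epsilon_B\ge T^{-1/2}$. Up to logarithms, one algorithm can attain $T^{-a}$ on $A$ and $T^{-b}$ on $B$ **if and only if**
$$a\le\tfrac12,\qquad b\le\tfrac12,\qquad b+\min\{a,b\}\le\tfrac34 .$$

| Algorithm | Rate on $A$ | Rate on $B$ |
|---|---|---|
| Tuned separately to each class | $T^{-1/2}$ | $T^{-1/2}$ |
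| Best agnostic one that is optimal on $A$ | $T^{-1/2}$ | $T^{-3/8}$ |
| Best agnostic one that is optimal on $B$ | $T^{-1/4}$ | $T^{-1/2}$ |

In particular, insisting on the tuned rate for $B$ forces the PPA rate on problems that have no data noise.

## 6 CONCLUSIONS

In fixed dimension and up to logarithms, pairwise conflicts are the only obstruction to adapting to the smoothness and noise constants of MAML. Their worst cost is a factor $T^{1/8}$. Our algorithms search a grid of size exponential in $d$ and draw many samples from some tasks. Algorithm 2 also searches over problems, so it is purely information-theoretic. The lower bounds apply to efficient, few-shot and high-dimensional methods as well, but we do not prove matching upper bounds in those settings.

## A RELATED WORKS

**Price of adaptivity.** The closest work is Carmon & Hinder (2024), who prove a polynomial price for convex suboptimality when both distance and gradient scale are unknown. Attia & Koren (2024) and Khaled & Jin (2024) give related impossibility results, together with positive results for nonconvex stationarity by grid search. Zhao et al. (2026) develop grid search further. We borrow from these lower bounds the use of a rare unseen sample, which goes back to Bahadur & Savage (1956). Here that sample hides curvature, which the inner step converts into a meta-gradient.

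**Adaptive estimation.** Bakushinskii (1984) showed that ill-posed problems cannot be regularized without knowing the noise level. Comparing estimates across scales follows Lepski (1990), and $X(A,B)$ is analogous to the between-class modulus of Cai & Low (2005). Our problem differs because two objectives can share an approximate stationary point even when their gradient fields disagree. This produces the fourth entry of $X(A,B)$.

**Complexity of nested optimization.** Hu et al. (2020) prove lower bounds for an abstract biased oracle. Pan & Yang (2026) study the oracle complexity of first-order bilevel optimization over a fixed class. We know of no earlier characterization of adaptivity for MAML.

**Tools.** We use multilevel Monte Carlo (Giles, 2008; Hu et al., 2021), the median trick (Nemirovski & Yudin, 1983), classical hierarchical interpolation, and the distance penalty of Ekeland (1974).

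## B THEORETICAL ANALYSIS

### B.1 INTERMEDIATE RESULTS

Assumption 4 gives
$$Wt_0\le\nu,\qquad t_0\le\min\{\alpha G,\ \nu/l,\ \nu/(\alpha G\rho)\}. \tag{5}$$
Thus $h_p(E)$ and $\min\{h_p(E),E/l\}$ lie in $[t_0,\alpha G]$ for all $E\ge\nu$, and so does $\gamma_p$.

**Budget.** It suffices to prove the upper bounds with $\kappa T$ samples and accuracy factor $O(\kappa)$. If $T\ge\kappa$, run the algorithm with $\lfloor T/\kappa\rfloor$ in place of $T$. This increases $R$, $V$ and $X$ by at most $\sqrt{2\kappa}$, and the targets $\sqrt{2\kappa}\,\epsilon_p$ still satisfy (4). If $T<\kappa$, every point has gradient norm at most $2G\le2\sqrt\kappa\,\nu$. In both cases $K=O(\kappa^{3/2})$ suffices.

**An elementary fact.** Suppose that $\|\nabla u(y)-\nabla u(x)\|\le a_1$ and $u(y)\ge u(x)-a_2t$ for all $\|y-x\|\le t$. A step of length $t$ along $-\nabla u(x)$ shows that
$$\|\nabla u(x)\|\le a_1+a_2. \tag{6}$$

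*Proof of Lemma 1.* Let $g=\nabla f_i(\theta)$ and $\bar H=\int_0^1\nabla^2f_i(\theta-s\alpha g)\,ds$. Task $i$ contributes
$$-\alpha\bar Hg-\alpha\nabla^2f_i(\theta)\nabla f_i(\theta-\alpha g)$$
to $\nabla r$. This has norm at most $2\alpha lG$. Each map $\theta\mapsto\theta-s\alpha\nabla f_i(\theta)$ is $2$-Lipschitz. The two terms therefore have Lipschitz constants at most $\alpha(2\rho G+l^2)$ and $\alpha(\rho G+2l^2)$. Now use $l^2\le2\rho G$. ∎

*Proof of Lemma 2.* Write $\mu(t)=tN_p(t)$.

**Step 1: one increment.** Fix $x,y$ at distance $t$. Let $Y_\infty$ and $\phi_x$ denote $Y_k$ and $\hat\phi_x$ with $\nabla f_i$ in place of $g_1,g_2$. Then $\mathbb EY_\infty=F(y)-F(x)$ and $|Y_\infty|\le2Gt$.

Put $\xi=g_1-\nabla f_i$. Let $\hat v$ and $v$ be the first arguments of the inner products in $Y_k$ and $Y_\infty$. Then
$$Y_k-Y_\infty=-\alpha\langle\hat v,\xi(y)-\xi(x)\rangle+\langle\hat v-v,\phi_y-\phi_x\rangle.$$
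Assumption 3, Minkowski's inequality along the segment, and independence within a batch give
$$\|\xi(y)-\xi(x)\|_{L^2}\le\min\{2\sigma,\tau t\}/\sqrt k.$$
Conditionally on the task, $U$ and the first batch, $\mathbb E\|\hat v\|^2\le2G^2$. Also $\|\hat v-v\|_{L^2}\le(1+\alpha l)\sigma/\sqrt k\le2G/\sqrt k$ and $\|\phi_y-\phi_x\|\le2t$. With $M=4\sqrt T\mu(t)$, we obtain
$$|Y_\infty|\le M,\qquad\|Y_k-Y_\infty\|_{L^2}\le M/\sqrt k.$$

The multilevel sum has mean $\mathbb EY_n$, so its squared bias is at most $M^2/n$. Each of its $1+\log_2n$ independent levels has variance at most $6M^2/n$ and uses at most $3n$ samples. Its root mean square error is thus $O(\sqrt{\log 2T})\,\mu(t)$.

**Step 2: all grid points.** By Chebyshev's and Hoeffding's inequalities, the median of $k'$ copies has error at most twice the root mean square error, except with probability $e^{-k'/8}$. We have $\log|\Gamma_J|=O(dJ)$ and $J=O(\log(dWT))$. A union bound gives, with probability at least $2/3$,
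$$|D(x,y)-F(y)+F(x)|\le K_1\mu(\|x-y\|),\qquad\|\hat g(x)-\nabla f(x)\|\le3\nu$$
for all $x,y\in\Gamma_J$, where $K_1=O(\sqrt{\log2T})$. For the second bound, the coordinate variances of a sample gradient sum to at most $2G^2$. Since $lt_0\le\nu$, (3) follows. The total sample count is $O(dJT\log2T)\le\kappa T$.

There is slack to round all medians to a fine lattice. Doing so makes $(\hat F,\hat g)$ countably valued, so all choices made by the algorithms are measurable.

**Step 3: interpolation.** Let $I_j$ denote multilinear interpolation from $\Gamma_j$, and put $e_j=\hat F_j-F+F(0)$ on $\Gamma_j$. The recursion gives $e_0=\zeta_0$ and $e_j=I_{j-1}e_{j-1}+\zeta_j$, where
$$|\zeta_j|\le K_1\mu(2\sqrt d\,\delta_j)\le2\sqrt dK_1\mu(\delta_j).$$
Because $I_jI_{j-1}=I_{j-1}$, we have $I_Je_J=\sum_jI_j\zeta_j$. Over distance at most $t$, the $j$th term changes by at most
$$2\sqrt d\,\|\zeta_j\|_\infty\min\{1,t/\delta_j\}\le4dK_1\mu(t).$$
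Here we used that $\mu(t)$ is nondecreasing and $\mu(t)/t$ is nonincreasing.

Finally, interpolation reproduces affine functions. Lemma 1 and (5) therefore give $|I_JF-F|\le(l+9\alpha\rho G)t_0^2/2\le5\nu t_0$. For $t\ge t_0$, the left side of (2) is at most $(4d(J+1)K_1+10)\mu(t)\le\kappa\mu(t)$. ∎

### B.2 LOWER BOUNDS

All losses below depend on the first coordinate only, so we work on $\mathbb R$.

**The base problem.** Let $\chi(t)=\min\{1,(2-|t|)_+\}$. Define $k_w$ by $k_w''(\theta)=\chi(\theta/w)$ and $k_w(0)=k_w'(0)=0$. Then $|k_w'|\le3w/2$, and $k_w''$ is $1/w$-Lipschitz. Put $\Lambda=G/l$ and $\beta=\frac l4k_\Lambda$, and take two equally likely tasks
$$f_\pm(\theta)=\beta(\theta)\pm G\theta/8.$$
Their first derivatives are bounded by $G/2$. Their second derivatives lie in $[0,l/4]$ and are $l^2/(4G)$-Lipschitz, where $l^2/(4G)\le\rho/2$.

Let $\psi=\theta-\alpha\beta'(\theta)$ and $v_\pm=\beta'(\psi\mp\alpha G/8)\pm G/8$. The objective $F_0$ satisfies
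$$F_0'=\tfrac12(1-\alpha\beta'')(v_++v_-).$$
The sum $v_++v_-$ is odd, nondecreasing and $l/2$-Lipschitz in $\psi$. It equals $l\psi/2$ for $|\psi|\le7\Lambda/8$. Moreover, $\psi$ has the sign of $\theta$, and $\frac34|\theta|\le|\psi|\le|\theta|$. Hence $F_0'$ has the sign of $\theta$, and
$$\tfrac l8\min\{|\theta|,\Lambda\}\le|F_0'(\theta)|\le\tfrac l4|\theta|. \tag{7}$$
Everywhere, $|v_+|\le G/2$ and $v_+-v_-\ge3G/16$. For $|\theta|\le\Lambda/4$,
$$v_+=(1-\alpha l/4)(l\theta/4+G/8)\ge G/32. \tag{8}$$

**Lemma 3 (Hidden Curvature).** *Let $u\in C^2$ satisfy $u(0)=0$, $|u'|\le\eta\le G/8$ and $|u''|\le s\le1/(200\alpha)$. Let $F_u$ be the objective obtained by replacing $f_+$ with $f_++u$. Then $F_u(0)-\inf F_u\le G^2/(8l)$, and*
$$\big|F_u'-F_0'+\tfrac\alpha2u''v_+\big|\le\eta. \tag{9}$$
*Either of the two problems can be disguised as the other. That is, it can be given noise with variances $\sigma^2\le8T\eta^2$ and $\tau^2\le8Ts^2$ so that, with probability at least $7/8$, all $T$ samples coincide with those of the other problem without noise.*

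*Proof.* A gradient step of size $\alpha$ does not increase either loss, so $F_u(0)\le0$. Both losses are at least $\beta(\theta)-G|\theta|/4\ge-G^2/(8l)$. This proves the gap bound, for any task weights.

The adapted point of task $+$ moves by at most $\alpha\eta$. Its gradient $v$ there satisfies $|v-v_+|\le5\eta/4$. The expression inside (9) equals $\frac12(1-\alpha\beta''-\alpha u'')(v-v_+)$, which proves (9).

Let $q=1/(8T)$. Let task $+$ return $f_+$ with probability $1-q$, and $f_++u/q$ otherwise. The mean is $f_++u$, and the variances are at most $\eta^2/q$ and $s^2/q$. The rare sample appears with probability at most $Tq=1/8$. For the other disguise, start from $f_++u$ and use $-u$. ∎

*Proof of Theorem 1, part 1.* Write $\epsilon=\epsilon_p$. We first show
$$\epsilon\ge\nu/128. \tag{10}$$
Give the noiseless task $f_+$ probability $(1\pm\delta)/2$, where $\delta=1/(8\sqrt T)$. The two meta-gradients differ everywhere by $\delta(1-\alpha\beta'')(v_+-v_-)\ge\delta G/8$. If (10) fails, no point is $\epsilon$-stationary for both problems. The KL divergence between $T$ task draws is at most $3T\delta^2$, so their total variation distance is less than $1/3$. The success probabilities sum to less than $4/3$, a contradiction.

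Next let $m$ be the minimum in the definition of $R(p)$, and suppose that $\epsilon<10^{-6}\alpha Gm$. Put $s=m/200$ and $\eta=\sigma/(8\sqrt T)$. By (10), $\eta\le16\epsilon$. For $j=0,1,2,3$, define $u_j(0)=0$ and
$$u_j'(\theta)=\eta\sin(s\theta/\eta+j\pi/2).$$
Then $|u_j''|\le s$, and $u_j''$ has Lipschitz constant $s^2/\eta\le\rho/2$. Disguise each $F_{u_j}$ as $F_0$. All four problems lie in $\mathcal C(p)$.

If $|\theta|\ge\Lambda/4$, then (7) and (9) give $|F_{u_j}'(\theta)|\ge G/32-G/800-16\epsilon>\epsilon$.

Suppose instead that $|\theta|<\Lambda/4$, and write $c_j=\cos(s\theta/\eta+j\pi/2)$. If $\theta$ is $\epsilon$-stationary for both $j$ and $j'$, then (8) and (9) give
$$|c_j-c_{j'}|\le\frac{128(\epsilon+\eta)}{\alpha sG}\le\frac12 .$$
Any three indices include an opposite pair $j,j+2$ and a neighbor $j'$. If $\theta$ served all three, we would have $|c_j|\le1/4$ and $|c_{j'}|\le3/4$. This contradicts $c_j^2+c_{j'}^2=1$.

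Each point therefore serves at most two problems. Coupling all four runs to the run on $F_0$, their success probabilities sum to at most $2+4/8<8/3$. This contradiction and (10) prove part 1. ∎

*Proof of Theorem 1, part 2.* Use the base problem with $l=\min\{l_A,l_B\}$. Put $E=\max\{\epsilon_A,\epsilon_B\}$ and $X=X(A,B)$, and suppose that $E<cX$. Set
$$s=\frac X{200\alpha G},\qquad\eta=\frac{\sigma_B}{8\sqrt T},\qquad w=\frac{2\eta}{3s},\qquad u=-sk_w .$$
Then $|u'|\le\eta$, and $\eta\le16E$ by (10). The four entries of $X$ give, respectively,
$$s\le\frac{l_A}{200},\qquad8Ts^2\le\tau_B^2,\qquad\frac sw=\frac{12s^2\sqrt T}{\sigma_B}\le\frac{\rho_A}2,\qquad w\ge\frac{8\epsilon_B}l .$$
So the noiseless problem $F_u$ lies in $\mathcal C(A)$, and $F_0$ disguised as $F_u$ lies in $\mathcal C(B)$.

Suppose that $|F_0'(\theta)|\le\epsilon_B$. Since $X\le G$, we have $\epsilon_B<G/32$. By (7), $|\theta|\le8\epsilon_B/l\le\min\{w,\Lambda/4\}$. There $u''=-s$, so (8) and (9) give
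$$F_u'(\theta)\ge\frac{\alpha sG}{64}-\epsilon_B-\eta\ge\frac X{12800}-17E>E.$$
The two success sets are disjoint. The success probabilities therefore sum to at most $9/8<4/3$, a contradiction. ∎

*Proof of Proposition 1.* Set
$$s=l/200,\qquad x_1=-\alpha sG/(32l),\qquad w=10^{-5}\min\{\alpha G,\ G/(lT)\}.$$
Let $u(\theta)=-s\,[k_w(\theta)+k_w(\theta-x_1)-k_w(-x_1)]$. Since $4w<|x_1|$, the two bumps of $u''$ have disjoint supports. Lemma 3 applies with $\eta=3sw$.

The noiseless problem $F_u$ lies in the class $(l,\ l^2/G+s/w,\ 0,\ 0)$. The problem $F_0$, disguised as $F_u$, lies in $(l,\ l^2/G,\ G/\sqrt T,\ l\sqrt T)$. Both classes have $R+V\le3\nu$.

By (7)–(9),
$$F_u'(x_1)\ge\frac{\alpha sG}{128}-\eta>0,\qquad F_u'(x_1+2w)\le-\frac{\alpha sG}{512}+\eta<0.$$
Thus $F_u'$ has a zero $x_*$ between these points, while $F_0'(0)=0$. The same estimates show that $|F_0'(x_*)|$ and $|F_u'(0)|$ are at least $\alpha sG/512>c\alpha lG$. The success probabilities of a rule choosing between $0$ and $x_*$ sum to at most $9/8$. ∎

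### B.3 ATTAINING THE FRONTIER

*Proof of Theorem 2.* Let the true problem lie in $\mathcal C(A)$, and condition on the event of Lemma 2. Then $A$ survives step 1. Put $E=\epsilon_A\ge\epsilon_Z\ge\nu$.

**Step 1: translating the conditions.** For any classes $p,p'$ and any $e\ge\nu$, we claim that
$$e\ge\alpha G\min\Big\{l_p,\ \frac{\tau_{p'}}{\sqrt T},\ \frac{\sqrt{\rho_p\sigma_{p'}}}{T^{1/4}}\Big\}\quad\Longrightarrow\quad N_{p'}(h_p(e))\le2e. \tag{11}$$
If $h_p(e)=\alpha G$, this follows from $N_{p'}(\alpha G)\le2\nu$. Otherwise $e<\alpha Gl_p$ and $h_p(e)=e/(\alpha G\rho_p)$, and substitution proves the claim. In particular,
$$N_p(h_p(e))\le2e\qquad\text{whenever }e\ge R(p). \tag{12}$$

Apply (4) to the ordered pairs $(A,Z)$ and $(Z,A)$. If one of the first three entries of $X$ is the smallest, use (11). Otherwise use $\ell\le\min\{l_A,l_Z\}$. At least one statement in each row therefore holds:
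$$\begin{array}{ll}
\text{(a) }N_Z(h_A(E))\le2E,\qquad&\text{(a}'\text{) }N_Z(\epsilon_Z/\ell)\le2E;\\[2pt]
\text{(b) }N_A(h_Z(E))\le2E,&\text{(b}'\text{) }N_A(E/\ell)\le2E.
\end{array}$$

**Step 2: one whole column holds.** Suppose that (b′) fails. Then (b) holds, and (12) forces $E/\ell<h_A(E)$. Since $\epsilon_Z\le E$, statement (a′) implies (a). So (a) and (b) both hold.

Suppose next that (b′) holds and (a′) fails. Then (a) holds, and (12) forces $\epsilon_Z/\ell<h_Z(\epsilon_Z)$. If $h_Z(E)=\alpha G$, then (b) holds directly. Otherwise $h_Z(e)=e/(\alpha G\rho_Z)$ for all $e\le E$. Hence $h_Z(E)>E/\ell$, and (b′) implies (b).

In the only remaining case, (a′) and (b′) both hold.

**Step 3: the output stays near the anchor.** By (3), the mean gradients $\nabla f$ of any two fitting problems differ by at most $10\nu$ on $Q$. One fitting problem is $\ell$-smooth. The mean gradient of every fitting problem therefore changes by at most $\ell t+20\nu$ over distance $t$. Together with Lemma 1, this gives, within $Q$:
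$$\nabla F\text{ changes by at most }30E\text{ over distance }\gamma_A,\qquad\nabla F_Z\text{ by at most }30\epsilon_Z\text{ over distance }\gamma_Z. \tag{13}$$

The anchor $\theta_0$ exists by coercivity and satisfies $\|\theta_0\|\le\Delta/\nu\le1/t_0$. The ball of radius $2\alpha G$ around it lies in $Q$. By minimality,
$$F_Z(x)\ge F_Z(\theta_0)-\nu\|x-\theta_0\|\quad\text{for all }x,$$
and so $\|\nabla F_Z(\theta_0)\|\le\nu$.

If $x\in Q$ and $t=\|x-\theta_0\|\ge\gamma_Z$, then (2) for $F_Z$ gives
$$\hat F(x)-\hat F(\theta_0)\ge-\nu t-\kappa tN_Z(t)\ge-2\kappa N_Z(\gamma_Z)\,t.$$
Such a point has a larger penalized value than $\theta_0$. Hence $\|\hat\theta-\theta_0\|<\gamma_Z$, and (13) yields
$$\|\nabla F_Z(\hat\theta)\|\le31\epsilon_Z. \tag{14}$$

**Step 4: the case (a) and (b).** Put $t=\min\{h_A(E),h_Z(E)\}$. Together with (12), these two statements give $N_A(t),N_Z(t)\le2E$.

Consider $u=F-F_Z$ on the ball of radius $t$ around $\hat\theta$. By (2), it differs from $u(\hat\theta)$ by at most $4\kappa Et$. By (3) and Lemma 1, its gradient differs from $\nabla u(\hat\theta)$ by at most $20\nu+18E$. Now (6) gives $\|\nabla u(\hat\theta)\|\le42\kappa E$. With (14), we obtain $\|\nabla F(\hat\theta)\|\le73\kappa E$.

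**Step 5: the case (a′) and (b′).** Together with (12), these statements give $N_Z(\gamma_Z)\le2E$ and $N_A(\gamma_A)\le2E$. Minimality of $\hat\theta$ and the triangle inequality imply
$$\hat F(y)\ge\hat F(\hat\theta)-6\kappa E\|y-\hat\theta\|\qquad(y\in Q).$$
By (2), $F(y)\ge F(\hat\theta)-8\kappa E\gamma_A$ whenever $\|y-\hat\theta\|\le\gamma_A$. Then (6) and (13) give $\|\nabla F(\hat\theta)\|\le38\kappa E$. ∎

### B.4 THE COMPETITIVE RATIO

*Proof of Theorem 3, part 1.* Condition on the event of Lemma 2, and let $t=\|\hat\theta\|$. Compare $\hat\theta$ with $0$, and apply (2) at radius $t+\alpha G$. This gives
$$\tfrac12\kappa\lambda t^2\le\Delta+2\kappa\nu(t+\alpha G).$$
By (5) and Assumption 4, $\lambda\Delta\le\nu^2$ and $\lambda\alpha G\le\nu$. Thus $(\lambda t)^2/2\le3\nu^2+2\nu\lambda t$, so $\lambda t\le6\nu$ and $t\le6W^2/t_0$. The ball of radius $\alpha G$ around $\hat\theta$ therefore lies in $Q$, and the penalty is $7\kappa\nu$-Lipschitz on it.

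Put $E=R(p)+V(p)$ and $\gamma=\min\{h_p(E),E/l\}$. Whichever entry attains the minimum in $V(p)$, substitution gives $N_p(E/l)\le2E$. With (12), we get $N_p(\gamma)\le2E$. By minimality and (2),
$$F(y)\ge F(\hat\theta)-9\kappa E\gamma\qquad\text{for }\|y-\hat\theta\|\le\gamma.$$
By Lemma 1, $\nabla F$ changes by at most $10E$ over distance $\gamma$. Hence (6) gives $\|\nabla F(\hat\theta)\|\le19\kappa E$.

It remains to compare $V$ with $R$. Put $x=\alpha l$. If the minimum in $R(p)$ is attained by one of its first two entries, or if $\sigma=0$, then $V\le R$. Otherwise $\rho\ge l^2/(2G)$ gives
$$R\ge\nu+x\sqrt{G\sigma/2}\;T^{-1/4},\qquad\text{while}\qquad V\le\sqrt{xG\sigma}\;T^{-1/4}.$$
Since $\sigma\le G$, we get $V/R\le\min\{\sqrt2\,x^{-1/2},\ x^{1/2}T^{1/4}\}$. In all cases $R+V\le3\Pi(x)R$. ∎

*Proof of Theorem 3, part 2.* Let $x=\alpha l$, and take
$$A=\big(l,\ l/(\alpha G),\ 0,\ 0\big),\qquad B=\big(l,\ l^2/G,\ G,\ l\sqrt T\big).$$
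Both classes satisfy (1). If $x<T^{-1/2}$, then $\Pi(x)=1$, and part 1 of Theorem 1 applies.

Otherwise put $\omega=Gx^{1/2}T^{-1/4}\le xG$. Substitution gives $X(A,B)=\min\{\omega,\ \omega^2/\epsilon_B\}$. Either $\epsilon_B\ge\omega$ or $X(A,B)=\omega$, so Theorem 1 gives $\max\{\epsilon_A,\epsilon_B\}\ge c\omega$. On the other hand,
$$R(A)\le R(B)\le\nu+xGT^{-1/4}=\omega\big(x^{-1/2}T^{-1/4}+x^{1/2}\big)\le\frac{2\omega}{\Pi(x)} .$$
Dividing the two bounds completes the proof. ∎
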